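# LIMITS ON THE DEFINABILITY OF CONTEXT-FREE XML DOCUMENT SETS BY DS-TYPED REGULAR EFSS

Claude

*Autonomous unpublished manuscript*

## Abstract

DS-typed regular EFSs (DS-REFSs) are logic programs that define sets of Dyck strings, a standard model of XML documents. Sugimoto (2009) showed that they define more languages than balanced grammars do. We study how far this inclusion extends.

Every language of a DS-REFS is context-free and has finite prime index, that is, the Dyck primes fall into finitely many syntactic classes. We prove the converse for deterministic context-free sets of nonempty Dyck strings. We then show that the converse fails for a finite union of deterministic linear languages, with documents of depth two and at most eleven classes.

The example comes from an exact bound. A context-free relation with at most $r\ge1$ distinct rows, apart from the full row, is a finite union of products whose factors are intersections of $\lceil r/2\rceil$ context-free languages. This number is optimal for every $r$. In particular, a context-free relation with finitely many rows need not be a finite union of products of context-free languages.

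*Key Words and Phrases:* Typed EFSs, Dyck strings, Syntactic congruence, Deterministic context-free languages, Monadic decomposition.

## 1. Introduction

A schema for XML documents assigns finitely many types to elements and constrains the sequence of children of each element. This paper asks which context-free sets of documents can be described in this way when the constraints are themselves context-free.

Elementary formal systems (EFSs), due to Smullyan (1961), are logic programs over strings. Kiwata & Arikawa (1996) added types to their variables. Sugimoto (2009) took the Dyck primes and the nonempty Dyck strings as types and obtained the *DS-typed regular EFSs* (*DS-REFSs*). Proposition 5.3 of that paper states that their languages properly include those of balanced grammars. It does not say which further languages are definable.

For weaker schemata, such questions are answered by the syntactic congruence. Berstel & Boasson (2002a) characterized the languages of document type definitions through the contexts of Dyck primes and a regularity condition. Berstel & Boasson (2002b) showed that a set of Dyck primes is balanced exactly when the Dyck *strings* fall into finitely many syntactic classes. The language of a DS-REFS has only finitely many classes of Dyck *primes*, and we call their number the *prime index*. It is natural to ask whether every context-free language of finite prime index is defined by a DS-REFS.

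A special case of this question concerns *monadic decomposition* (Veanes et al. (2017), Barceló et al. (2019)). A binary relation with finitely many distinct rows is a finite union of products, whose factors are intersections of its rows or of its columns. For a class closed under intersection, this settles the matter. The context-free languages are not such a class. We know of no earlier answer to whether a context-free relation with finitely many rows always has a decomposition with context-free factors.

First, we prove that a deterministic context-free set of nonempty Dyck strings is defined by a DS-REFS if and only if its prime index is finite (Theorem 4.3). Balanced languages are deterministic (see Alur & Madhusudan (2004)), so this extends Sugimoto's inclusion as far as is possible among deterministic languages.

Next, we show that the characterization fails for finite unions of deterministic linear languages, and we measure the failure. The *degree* of a language is the number of context-free constraints that a schema must impose simultaneously on one element. DS-REFSs correspond to degree one. For context-free relations with at most $r\ge1$ rows other than the full row, the largest degree is exactly $\lceil r/2\rceil$ (Theorem 7.3). For context-free sets of documents of prime index at most $n$, it is $\Theta(n)$ (Corollary 7.5). Definability by a DS-REFS is undecidable even when the prime index is known to be at most eleven (Corollary 7.6).

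Several of our tools are borrowed.

- Section 4 represents a pushdown automaton by matrices of series, as in Sénizergues (2001), and works over a skew field, as in Harju & Karhumäki (1991). It builds a finite automaton from irreducible sets of vectors, following Bell & Smertnig (2021).
- Sections 6 and 7 use the crossing equalities behind the intersection hierarchy of Liu & Weiner (1973); see also Brough (2014). The counting is in the style of Ogden et al. (1985) and Yamakami (2008).
- The use of computation histories follows Baker & Book (1974). The widely spaced lengths recall the looking-back method of Ladner (1975).

The languages that separate the intersection hierarchy are not context-free. Our task is to force such intersections to appear in every decomposition of a language that is context-free.

## 2. Preliminaries

This section fixes the notation and lists the known facts that we use.

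### 2.1. Dyck strings and DS-REFSs

Let $I$ be a finite set of labels, and let $\Sigma$ consist of the brackets $[_a$ and $]_a$ for $a\in I$. A *Dyck string* is a well-nested string over $\Sigma$. A *prime* is a string $[_au]_a$ in which $u$ is a Dyck string. Each Dyck string factors uniquely into primes, and the prime factors of $u$ are the *children* of $[_au]_a$. We write $DS^1$ for the set of primes and $DS^+$ for the set of nonempty Dyck strings.

Following Sugimoto (2009), a *DS-REFS* $\Gamma$ is a finite set of clauses
$$q(\pi)\leftarrow q_1(y_1),\dots,q_j(y_j)$$
with the following properties.

1. The term $\pi$ is $[_ax_1\cdots x_m]_a$ with $m\ge0$, or $x_1\cdots x_m$ with $m\geq1$, and its variables are distinct.
2. The variables $y_1,\dots,y_j$ are distinct and occur in $\pi$.
3. Each variable has type $DS^1$ or $DS^+$. A variable of the second type is written $x^+$.

The true atoms form the least set closed under the ground instances of the clauses that respect the types. The language $L(\Gamma,q)$ is the set of strings $u$ for which $q(u)$ is true.

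**Definition 2.1.** Let $L\subseteq DS^+$. The set of *contexts* of a string $u$ is $C(u)=\{(x,y)\mid xuy\in L\}$. Two primes are in the same *class* if they have the same contexts. The number of classes is the *prime index* of $L$.

**Example 2.2.** The language $\{[_a([_b]_b)^n([_c]_c)^n]_a\mid n\ge1\}$ is not balanced. It has prime index four: the classes are the language itself, $\{[_b]_b\}$, $\{[_c]_c\}$, and the remaining primes. The language $\{[_a([_b]_b)^n]_a[_a([_b]_b)^n]_a\mid n\ge1\}$ has infinite prime index. Both languages are deterministic context-free.

### 2.2. Pushdown automata and series

We use the standard closure properties and normal forms of context-free languages and of deterministic pushdown automata (DPDAs); see Hopcroft & Ullman (1979). A pushdown automaton is *one-turn* if its stack never grows after it has begun to shrink. A language accepted by a one-turn DPDA is called *deterministic linear*. The mirror image of a string $u$ is $u^R$.

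We also need two facts.

- **(F1)** Fix a state of a pushdown automaton. The stack contents that are reachable together with this state form a regular set. So do the stack contents from which, in this state, a given string is accepted (Büchi (1964); Hopcroft & Ullman (1979)).
- **(F2)** The ring of formal power series over $\mathbb Q$ in finitely many noncommuting letters embeds in a skew field (Cohn (2006)).

## 3. Relationships between DS-REFSs and schemata

This section places the DS-REFSs at the first level of a hierarchy of schemata.

**Definition 3.1.** Let $k\ge1$. A *schema of degree $k$* consists of a finite set $Q$ of *states*, a context-free *root model* $H_0\subseteq Q^+$, and finitely many *declarations* $(q,a,H_1,\dots,H_k)$. Here $q\in Q$, $a\in I$, and each *content model* $H_i\subseteq Q^*$ is context-free.

Sets of primes $\langle q\rangle$ are defined by induction on length. For $H\subseteq Q^*$, put
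$$\langle H\rangle=\bigcup_{q_1\cdots q_m\in H}\langle q_1\rangle\cdots\langle q_m\rangle .$$
Then $[_au]_a\in\langle q\rangle$ if some declaration $(q,a,H_1,\dots,H_k)$ satisfies $u\in\langle H_1\rangle\cap\dots\cap\langle H_k\rangle$.

The schema defines the language $\langle H_0\rangle$. The *degree* of a language is the least degree of a schema defining it.

Schemata of degree one are essentially the context-free hedge automata studied by Jacquemard & Rusinowitch (2008).

**Lemma 3.2.** *A language is defined by a DS-REFS if and only if it has degree one. Every such language is context-free.*

*Proof.* Consider a schema of degree one. For each model $H$, take a grammar in Chomsky normal form for $H-\{\varepsilon\}$, with its own nonterminals and with start symbol $S_H$. Translate $A\to BC$ into $A(x^+y^+)\leftarrow B(x^+),C(y^+)$, and $A\to q$ into $A(x)\leftarrow q(x)$. Translate a declaration $(q,a,H)$ into $q([_ax^+]_a)\leftarrow S_H(x^+)$, and add $q([_a]_a)\leftarrow$ if $\varepsilon\in H$. This DS-REFS defines the language of the schema by the predicate $S_{H_0}$. Its type restrictions hold automatically, so its clauses can also be read as context-free productions.

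Conversely, let $\Gamma$ be a DS-REFS with start predicate $q_0$. Add a predicate $\top$ for $DS^+$, with the clauses
$$\top([_a]_a)\leftarrow,\qquad \top([_ax^+]_a)\leftarrow\top(x^+),\qquad \top(x^+y^+)\leftarrow\top(x^+),\top(y^+).$$
We may then assume that each variable $x_i$ of a head occurs in exactly one body atom $q_i(x_i)$.

Let $Q$ be the set of clauses with bracketed heads. We build a grammar with terminal alphabet $Q$ and with nonterminals $q^1$ and $q^+$ for each predicate $q$. In a given clause, let $N_i$ be $q_i^1$ or $q_i^+$ according to the type of $x_i$.

- A clause $c$ with head $q([_ax_1\cdots x_m]_a)$ gives the productions $q^1\to c$ and $q^+\to c$. It also gives the declaration $(c,a,H)$, where $H$ is the language derived from $N_1\cdots N_m$.
- A clause with head $q(x_1\cdots x_m)$ gives $q^+\to N_1\cdots N_m$. If $m=1$, it also gives $q^1\to q_1^1$.

An unbracketed head with $m\ge2$ never yields a prime. Induction on derivations therefore shows that the languages derived from $q^+$ and $q^1$ denote $L(\Gamma,q)$ and $L(\Gamma,q)\cap DS^1$, respectively. Take the language derived from $q_0^+$ as the root model. ∎

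**Lemma 3.3.** *A language defined by a schema of any degree has finite prime index.*

*Proof.* The set $\{q\mid p\in\langle q\rangle\}$ depends only on the label of $p$ and on the sequence of the corresponding sets for its children. Every occurrence of a prime in a Dyck string is delimited by a pair of matching brackets. Hence primes with the same set of states have the same contexts. ∎

**Proposition 3.4.** *A context-free language $L\subseteq DS^+$ of finite prime index $n$ has degree at most $\max(1,n-1)$.*

*Proof.* Let $W$ contain one representative of each class, and use $W$ as the set of states. For $w\in W$, put $U(w)=\{p\in DS^1\mid C(w)\subseteq C(p)\}$. For each $w'\in W-U(w)$, choose a context in $C(w)-C(w')$. This gives a set $F_w$ of at most $n-1$ contexts such that a prime $p$ lies in $U(w)$ if and only if $F_w\subseteq C(p)$.

The declaration for $w$ and $a$ has, for each $(x,y)\in F_w$, the content model
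$$\{w_1\cdots w_m\in W^*\mid x[_aw_1\cdots w_m]_ay\in L\}.$$
Any remaining places in the declaration are filled with $W^*$. The root model consists of the sequences over $W$ whose concatenation is in $L$. All these models are context-free, by closure under quotients by strings and inverse homomorphisms.

Suppose that $p_i\in U(w_i)$ for all $i$. Replacing one factor at a time gives $C(w_1\cdots w_m)\subseteq C(p_1\cdots p_m)$, with equality if each $w_i$ represents $p_i$. Induction on length now gives $\langle w\rangle=U(w)$, and the schema defines $L$. ∎

## 4. Definability of deterministic languages

This section shows that the degree in Proposition 3.4 drops to one when $L$ is deterministic.

Call a nonempty set of vectors *irreducible* if, whenever finitely many subspaces cover it, one of them contains it.

**Lemma 4.1.** *Every subset $V$ of a finite-dimensional vector space over a skew field is a finite union of irreducible sets.*

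*Proof.* Suppose that $V$ is neither empty nor irreducible. Then it is covered by finitely many subspaces $P_i$, none of which contains it. Each $V\cap P_i$ spans a space of smaller dimension than $V$ does. The claim follows by induction on this dimension. ∎

For a language $L$, write $u\equiv v$ if $u^{-1}L=v^{-1}L$, where $u^{-1}L=\{y\mid uy\in L\}$. A prefix $x$ induces the equivalence $xw\equiv xw'$ on strings $w,w'$. On a finite set of strings, the next lemma refines this equivalence to one that a DPDA can keep track of and that is still induced by an actual prefix.

**Lemma 4.2.** *Let $L\subseteq\Sigma^*$ be deterministic context-free, and let $W\subseteq\Sigma^*$ be finite. There is a map $g:\Sigma^*\to\Sigma^*$ with finite range that has the following properties.*

1. *For all $x\in\Sigma^*$ and $w,w'\in W$, if $g(x)w\equiv g(x)w'$, then $xw\equiv xw'$.*
2. *For every finite $Y\subseteq\Sigma^*$, there is a DPDA whose state and top stack symbol after reading any $x$ determine both $g(x)$ and $\{y\in Y\mid xy\in L\}$.*

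*Proof.* Let $\dashv$ be an endmarker. Take a DPDA that accepts $L{\dashv}$ by empty stack and reads every string of $\Sigma^*$ completely. We write stacks with the top on the left. Let $L(s,\gamma)$ be the language accepted from state $s$ with stack $\gamma$. Let $\mathrm{cf}(x)$ be the configuration just after the last letter of $x$ is read, or the initial configuration if $x=\varepsilon$. The language accepted from $\mathrm{cf}(x)$ is $(x^{-1}L){\dashv}$.

*A linear representation.* Extend the automaton by states $(s,w)$, where $w$ is empty or is a suffix of a member of $W$. In such a state the automaton first consumes $w$ from its finite control, by $\varepsilon$-moves, and then reads the actual input. It accepts when both the stack and this buffer are empty. Thus it accepts $w^{-1}L(s,\gamma)$ from state $(s,w)$ with stack $\gamma$.

Let $v(\gamma)$ be the column vector whose $(s,w)$-entry is the characteristic series of $w^{-1}L(s,\gamma)$. For a stack symbol $Z$, define a matrix $M_Z$ indexed by the extended states. Its $(t,t')$-entry is the characteristic series of the inputs that lead from $(t,Z)$ to $(t',\varepsilon)$.

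By determinism, a string accepted from $(t,Z\gamma)$ factors uniquely at the moment when the stack first shrinks to $\gamma$. Hence
$$v(Z\gamma)=M_Z\,v(\gamma).$$
By (F2), these vectors lie in a finite-dimensional right vector space over a skew field, on which each $M_Z$ acts linearly.

*A finite automaton on stacks.* For each original state $s$, let $U_s$ be the set of stacks $\gamma$ such that $(s,\gamma)=\mathrm{cf}(x)$ for some $x\in\Sigma^*$. This set is regular by (F1), since the finite control can record whether the last move read a letter of $\Sigma$. Let $\mathcal A$ be a complete deterministic finite automaton that reads stacks from the bottom and whose state determines membership in every $U_s$.

For each accessible state $\alpha$ of $\mathcal A$, put
$$V_\alpha=\{v(\gamma)\mid\gamma\text{ leads }\mathcal A\text{ to }\alpha\}.$$
By Lemma 4.1, write $V_\alpha$ as a finite union of irreducible *pieces*.

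Suppose that $Z$ leads from $\alpha$ to $\alpha'$, and let $B$ be a piece of $V_\alpha$. The subspaces $\{v\mid M_Zv\in\operatorname{span}B'\}$, for the pieces $B'$ of $V_{\alpha'}$, cover $B$. One of them therefore contains $B$. For the corresponding $B'$ we have $M_Z(\operatorname{span}B)\subseteq\operatorname{span}B'$.

Choose one such $B'$ in each case. This defines a deterministic finite automaton $\mathcal B$ with transitions $(\alpha,B)\to(\alpha',B')$. Start it in the initial state of $\mathcal A$, paired with a piece that contains $v(\varepsilon)$. By induction,
$$\text{if }\gamma\text{ leads }\mathcal B\text{ to }(\alpha,B),\text{ then }v(\gamma)\in\operatorname{span}B.\tag{1}$$

*The map $g$.* Consider the finitely many subspaces $\{v\mid v_t=v_{t'}\}$. Those that do not contain a given piece $B$ of $V_\alpha$ cannot cover it. So there is a stack $\gamma_{\alpha,B}$ that leads $\mathcal A$ to $\alpha$ and has the following property:
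$$\text{two coordinates that agree in }v(\gamma_{\alpha,B})\text{ agree throughout }\operatorname{span}B.\tag{2}$$

Let $\mathrm{cf}(x)=(s,\gamma)$, and let $\gamma$ lead $\mathcal B$ to $(\alpha,B)$. Since $\gamma\in U_s$, we also have $\gamma_{\alpha,B}\in U_s$. Let $g(x)$ be a string, depending only on $(s,\alpha,B)$, such that $\mathrm{cf}(g(x))=(s,\gamma_{\alpha,B})$.

If $g(x)w\equiv g(x)w'$, then the coordinates $(s,w)$ and $(s,w')$ agree in $v(\gamma_{\alpha,B})$. By (1) and (2) they agree in $v(\gamma)$, so $xw\equiv xw'$. This proves the first property.

For $y\in Y$, the sets $\{\gamma\mid y{\dashv}\in L(s,\gamma)\}$ are regular by (F1). Take finite automata that recognize them from the bottom of the stack. Store with each stack symbol the states that these automata and $\mathcal B$ reach on the stack below it. The resulting DPDA has the second property. ∎

**Theorem 4.3.** *A deterministic context-free language $L\subseteq DS^+$ is defined by a DS-REFS if and only if it has finite prime index.*

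*Proof.* Necessity follows from Lemmas 3.2 and 3.3. For sufficiency, let $W$ contain one representative of each class of primes. Take $g$ from Lemma 4.2, and let $G$ be its range.

For $x\in\Sigma^*$ and $w\in W$, put
$$E(x,w)=\{p\in DS^1\mid xp\equiv xw\}.$$
This set is a union of classes and contains $w$. The first property of $g$ gives $E(g(x),w)\subseteq E(x,w)$.

We construct a schema of degree one with state set $G\times W$. For $w_1,\dots,w_m\in W$, put $z_i=g(xw_1\cdots w_{i-1})$ and
$$\mathrm{tr}(x;w_1,\dots,w_m)=(z_1,w_1)\cdots(z_m,w_m).$$
We claim that
$$\text{if }p_i\in E(z_i,w_i)\text{ for all }i,\text{ then }xp_1\cdots p_m\equiv xw_1\cdots w_m.\tag{3}$$
Indeed, by induction on $i$ and the inclusion above,
$$xp_1\cdots p_{i-1}p_i\equiv xw_1\cdots w_{i-1}p_i\equiv xw_1\cdots w_{i-1}w_i.$$
The hypothesis of (3) holds in particular when each $w_i$ represents $p_i$.

For a state $(z,w)$ and a label $a$, declare the content model
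$$H_{z,w,a}=\{\mathrm{tr}(z[_a\,;w_1,\dots,w_m)\mid m\ge0,\ z[_aw_1\cdots w_m]_a\equiv zw\}.$$
The root model is
$$H_0=\{\mathrm{tr}(\varepsilon;w_1,\dots,w_m)\mid w_1\cdots w_m\in L\}.$$

We show by induction on length that $\langle(z,w)\rangle=E(z,w)$. Let $p=[_ap_1\cdots p_m]_a$. If $p\in\langle(z,w)\rangle$, then the induction hypothesis and (3) give $zp\equiv zw$. Conversely, suppose that $zp\equiv zw$, and let $w_i$ represent $p_i$. Then $\mathrm{tr}(z[_a\,;w_1,\dots,w_m)$ belongs to $H_{z,w,a}$ and witnesses $p\in\langle(z,w)\rangle$. The same argument with $x=\varepsilon$ gives $\langle H_0\rangle=L$.

It remains to show that the models are context-free. Choose a finite set $Y$ of suffixes that distinguishes all inequivalent strings of the form $zw$ with $z\in G$ and $w\in W$. For every prime $p$, the string $zp$ is equivalent to one of these. Hence $zp\equiv zw$ holds exactly when no suffix in $Y$ distinguishes the two strings.

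A pushdown automaton for $H_{z,w,a}$ simulates the DPDA of Lemma 4.2 and first feeds it $z[_a$. On reading $(z_i,w_i)$, it checks that $z_i$ is the current value of $g$, and then feeds $w_i$. At the end it feeds $]_a$ and makes the comparison on $Y$. The root model is treated in the same way, with $Y=\{\varepsilon\}$. Lemma 3.2 completes the proof. ∎

## 5. Documents with two elements

This section turns to documents made of two primes whose children are all leaves. A set of such documents is a binary relation.

Let $\Omega$ be an alphabet and let $R\subseteq\Omega^*\times\Omega^*$. We call $R$ *context-free* if $R^\#=\{u\#v\mid(u,v)\in R\}$ is context-free, where $\#\notin\Omega$. Its *rows* and *columns* are the sets
$$\mathrm{Row}(u)=\{v\mid(u,v)\in R\},\qquad \mathrm{Col}(v)=\{u\mid(u,v)\in R\}.$$
Rows and columns are always counted as distinct sets. One of them is *proper* if it differs from $\Omega^*$.

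**Definition 5.1.** The *degree* of $R$ is the least $k\ge1$ such that $R$ is a finite union of products $A\times B$ in which $A$ and $B$ are each an intersection of $k$ context-free languages.

For $\Omega=\{0,1\}$ we use the four labels $0,1,\lambda,\rho$. Let $\hat u$ be obtained from $u$ by replacing each letter $c$ with $[_c]_c$, and put
$$L_R=\{[_\lambda\hat u]_\lambda[_\rho\hat v]_\rho\mid(u,v)\in R\}.$$

**Lemma 5.2.** *The language $L_R$ has the same degree as $R$. If $R$ has $m$ rows and $m'$ columns, then $L_R$ has prime index at most $m+m'+3$.*

*Proof.* A decomposition of $R$ gives a schema of the same degree, with one state for each of the two leaves and one state for each factor of each product.

Conversely, take a schema of degree $k$ for $L_R$. For a content model $H$, the set $\{u\mid\hat u\in\langle H\rangle\}$ is the image of $H$ under the finite substitution
$$q\mapsto\{c\in\{0,1\}\mid[_c]_c\in\langle q\rangle\},$$
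so it is context-free. Therefore the sets
$$A_q=\{u\mid[_\lambda\hat u]_\lambda\in\langle q\rangle\},\qquad B_q=\{v\mid[_\rho\hat v]_\rho\in\langle q\rangle\}$$
are finite unions of intersections of $k$ context-free languages. The relation $R$ is the union of the products $A_q\times B_{q'}$ with $qq'\in H_0$, so its degree is at most $k$.

The class of $[_\lambda\hat u]_\lambda$ is determined by $\mathrm{Row}(u)$, and that of $[_\rho\hat v]_\rho$ by $\mathrm{Col}(v)$. Apart from these primes and the leaves $[_0]_0$ and $[_1]_1$, no prime has any context. ∎

**Proposition 5.3.** *A context-free relation with at most $r\ge1$ proper rows has degree at most $\lceil r/2\rceil$.*

*Proof.* There are finitely many rows, and hence finitely many columns. All of them are context-free. It suffices to enclose each $(u,v)\in R$ in a product $A\times B\subseteq R$, where $A$ is an intersection of at most $\lceil r/2\rceil$ columns and $B$ is an intersection of at most $\lceil r/2\rceil$ rows.

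Call a row $P$ *critical* if $v\in P$ and $\mathrm{Row}(u)\not\subseteq P$. For each critical $P$, choose $v_P\in\mathrm{Row}(u)-P$. Impose the following constraints.

1. If $\mathrm{Row}(u)$ is proper, intersect $B$ with $\mathrm{Row}(u)$.
2. If some row omits $v$, intersect $A$ with $\mathrm{Col}(v)$.
3. For each critical $P$, either intersect $B$ with $P$ or intersect $A$ with $\mathrm{Col}(v_P)$.

Charge these constraints to $\mathrm{Row}(u)$, to a row omitting $v$, and to $P$, respectively. The charged rows are proper and distinct, so there are at most $r$ constraints. At most one constraint is forced onto each side. We can therefore make the choices in item 3 so that each side receives at most $\lceil r/2\rceil$. Clearly $(u,v)\in A\times B$.

Let $(u',v')\in A\times B$, and put $P=\mathrm{Row}(u')$. Items 1 and 2 ensure that $v'\in\mathrm{Row}(u)$ and $v\in P$. If $P$ is not critical, then $v'\in\mathrm{Row}(u)\subseteq P$. If $P$ is critical, then $u'\notin\mathrm{Col}(v_P)$. So item 3 must have intersected $B$ with $P$, and again $v'\in P$. ∎

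## 6. Relations defined by records

This section constructs, for each $r\ge1$, a context-free relation with $r$ proper rows. Section 7 shows that it attains the bound of Proposition 5.3.

Each of the two related strings carries a key that is subject to $r$ crossing equality tests. It also carries a certified table of the test results for all much shorter keys. A pushdown automaton that sees both strings can look up one key in the table of the other string. An automaton that sees only one string has no such help.

### 6.1. Keys, tables and records

Put $d=5r$ and $D=2rd$. A *key* is a string
$$\kappa=0^{n_1}1\,0^{n_2}1\cdots0^{n_D}1\qquad(n_j\ge0).$$
Divide it into consecutive *blocks* $X_1,\dots,X_r,Y_1,\dots,Y_r$, each containing $d$ of the numbers. The key *passes test $i$* if the numbers of $Y_i$ are those of $X_i$ in reverse order. A one-turn DPDA can evaluate any single test, either on $\kappa$ or on $\kappa^R$.

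Let $e(\kappa)\in\{\mathrm{pass},\mathrm{fail}\}^r$ be the vector of results. The *colour* of $\kappa$ is $i$ if test $i$ is the only test that it fails. In all other cases the colour is $0$.

The *table* $T_m$ lists $e(\kappa)$ for all keys whose numbers are at most $m$. Each vector is treated as one letter, and $s_1,\dots,s_D$ are separators. Put $T(n_1,\dots,n_D)=e(\kappa)$. For $\bar n=(n_1,\dots,n_{j-1})$, put
$$T(\bar n)=T(\bar n,0)\,s_j\,T(\bar n,1)\,s_j\cdots s_j\,T(\bar n,m).$$
The table $T_m$ is the value of $T$ on the empty tuple.

A deterministic finite control can *look up* a key in $T_m$ while reading both strings from left to right. For each $0$ in the $j$th number of the key, it advances past the next $s_j$ in the table. It gives up if it first meets the end of the table or an $s_i$ with $i<j$. After $j$ numbers it stands at the beginning of $T(n_1,\dots,n_j)$. Thus it finds $e(\kappa)$ if all the numbers are at most $m$, and it gives up otherwise.

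Let $\ell_0=1$ and $\ell_n=2^{\ell_{n-1}}$. For $n\ge1$, put
$$z_n=T_{\ell_{n-1}}\,b^{\ell_n}\,\pi_n,$$
where $b$ is a new letter and the letter $\pi_n$ indicates the parity of $n$.

Fix a deterministic one-tape Turing machine $\mathcal M$ that, on input $1^n$ with $n\geq1$, halts with $z_n$ on its tape after $O(\ell_n^2)$ steps. Such a machine exists: it produces the unary numbers by repeated doubling, and it produces the table in time polynomial in $\ell_{n-1}=\log_2\ell_n$.

Let $h_n$ be the sequence of configurations of this computation, separated by a marker. Each configuration covers exactly the input cells and the cells visited so far.

**Definition 6.1.** A *record of level $n$* is a string
$$\kappa\;z_n\;h_n\,\S\,h_n^R,$$
where $\kappa$ is a key with $|\kappa|\le\ell_n$. Its colour is the colour of $\kappa$. A *left record* is the mirror image of a record of even level, and it keeps the colour of that record. A *right record* is a record of odd level.

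We use disjoint alphabets for the different kinds of fields, and we let $\Omega$ be their union. Since $|h_n|=O(\ell_n^4)$, records of level $n$ have length at most $\ell_n^5$ for all large $n$.

### 6.2. The relation

**Definition 6.2.** The relation $S_r$ contains every pair $(u,v)\in\Omega^*\times\Omega^*$, except those in which $u$ is a left record, $v$ is a right record, and the two have the same nonzero colour.

**Lemma 6.3.** *The relation $S_r$ has at most $r$ proper rows and at most $r$ proper columns. The language $S_r^\#$ is a finite union of deterministic linear languages.*

*Proof.* If $u$ is a left record of colour $i\ne0$, then its row is the complement of the set of right records of colour $i$. Every other row is $\Omega^*$. The columns are symmetric.

*Pairs that are not records.* A finite automaton checks that $v$ has the shape $\kappa\,z\,h\,\S\,h'$ with the following fields.

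- The string $\kappa$ is a key.
- The string $z$ consists of table letters, then letters $b$, then the letter for odd parity.
- The string $h$ is a sequence of configurations that begins with an initial configuration on some input $1^n$, $n\ge1$, and ends with a halting configuration.

A string of this shape is a right record exactly when four conditions hold.

1. $h'=h^R$.
2. Each configuration of $h$ other than the first is the successor of the preceding one.
3. The string $z$ is the output in the last configuration of $h$.
4. The length of $\kappa$ is at most the number of letters $b$.

Conditions 1 and 4 are each decided by a one-turn DPDA. On strings that satisfy condition 1, so are conditions 2 and 3. For condition 2, push $h$, discard its last configuration, and compare the rest with $h'$ by the local rules of $\mathcal M$. For condition 3, push $z$ and compare it with the beginning of $h'$.

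Left records are checked in the same way. Their history field is unchanged, because it is a palindrome. For condition 3, push $h$ and compare its last configuration with $z^R$.

All these automata can be made to read their whole input, so their answers can be negated. Hence the strings $u\#v$ in which $u$ is not a left record or $v$ is not a right record form a finite union of deterministic linear languages. All of these strings belong to $S_r^\#$.

*Pairs of records.* We add $2r$ automata. Each accepts only strings in $\Omega^*\#\Omega^*$, so its behaviour matters only on pairs of records. Such an input has the form
$$\cdots\,T^R\,\kappa^R\;\#\;\kappa'\,T'\,\cdots,$$
where $T$ and $T'$ are correct tables. For each $i\le r$ there are two automata.

- The first pushes $\kappa^R$. Above it on the stack, it evaluates test $i$ on $\kappa'$. It then looks up $\kappa$ in $T'$, popping the key while reading the table.
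- The second pushes $T^R$. Above it on the stack, it evaluates test $i$ on $\kappa$. It then looks up $\kappa'$ in $T$, popping the table while reading the key.

Each automaton accepts if its lookup returns a vector $e$ with one of two properties: the number of failures in $e$ is not exactly one, or $e_i$ differs from the directly evaluated result. In both automata all pushes precede all pops.

An accepted pair cannot have equal nonzero colours. Conversely, take a pair of records in $S_r$. Their levels have different parities, so one level $n$ is smaller than the other level $n'$. Every number in the key of level $n$ is at most $\ell_n\le\ell_{n'-1}$. Its lookup in the other table therefore succeeds. If the resulting vector has exactly one failure, then it differs from the vector of the other key in some coordinate $i$. In every case, one of the automata accepts. ∎

To obtain a binary alphabet, let $\varphi$ encode the letters of $\Omega$ by distinct binary strings of a common length. Put
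$$R_r=(\{0,1\}^*\times\{0,1\}^*)-\{(\varphi(u),\varphi(v))\mid(u,v)\in(\Omega^*\times\Omega^*)-S_r\}.$$
Decoding needs only the finite control, and the strings that cannot be decoded form a regular set. So Lemma 6.3 also holds for $R_r$, and $L_{R_r}$ is a finite union of deterministic linear languages.

Applying $\varphi^{-1}$ to a decomposition of $R_r$ gives a decomposition of $S_r$. Hence the degree of $R_r$ is at least the degree of $S_r$.

## 7. Lower bounds on the degree

This section determines the degree of $R_r$ and draws the consequences for DS-REFSs.

Say that a node of a derivation tree *separates* two disjoint factors of the derived string if its yield contains one of them and is disjoint from the other.

**Lemma 7.1.** *Consider a derivation tree of a record in a grammar in Chomsky normal form. For all $i\le r$, with at most one exception, some node separates $X_i$ and $Y_i$.*

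*Proof.* Let $\nu_i$ be the lowest common ancestor of the last position of $X_i$ and the first position of $Y_i$. These positions lie below its left and its right child, respectively. If the yield of $\nu_i$ contains all of $X_i$, then its left child separates the two blocks. If the yield contains all of $Y_i$, then its right child does.

Otherwise the yield of $\nu_i$ begins in $X_i$ and ends in $Y_i$. For $i<j$, the blocks occur in the order $X_i,X_j,Y_i,Y_j$. If both $i$ and $j$ were exceptions, the yields of $\nu_i$ and $\nu_j$ would overlap without being nested. This is impossible in a tree. ∎

Put $\beta_n=\lfloor\ell_n/(2r)\rfloor$. Let $P_n$ be the set of records of level $n$ whose keys pass all the tests and whose blocks all have length $\beta_n$. Such a record is determined by a free choice of $X_1,\dots,X_r$. Hence, for large $n$,
$$|P_n|=\mu_n^r,\qquad\text{where }\mu_n=\binom{\beta_n-1}{d-1}=\Theta(\ell_n^{5r-1}).$$
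All members of $P_n$ have the same length, and their blocks occupy the same positions.

**Lemma 7.2.** *Let $A$ be an intersection of $k$ context-free languages, where $2k<r$, and let $\eta>0$. For all sufficiently large $n$, if $|A\cap P_n|\ge\eta|P_n|$, then $A$ contains records of level $n$ of at least $r-k$ different nonzero colours.*

*Proof.* Take grammars in Chomsky normal form for the nonempty strings of the $k$ languages, with at most $c$ nonterminals each. For every record in $A\cap P_n$, fix a derivation tree in each grammar.

By Lemma 7.1, each record has at most $k$ indices that are exceptional in one of its trees. At least $\eta2^{-r}\mu_n^r$ records have the same set $J$ of exceptional indices. We consider only these records, and we fix $i\notin J$.

In each tree, choose a node that separates $X_i$ and $Y_i$. Assign to each record the following data:

- its blocks $X_j$ for $j\ne i$;
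- for each of the $k$ chosen nodes, its nonterminal and the two end positions of its yield.

For large $n$, the number of possible values of these data is at most
$$\mu_n^{r-1}\,(c\,\ell_n^{10})^k .$$
Since $10k\le5r-5$, this is less than $\eta2^{-r}\mu_n^r$ for all sufficiently large $n$. So two distinct records $w$ and $w'$ have the same data. They differ in $X_i$, and they agree outside $X_i$ and $Y_i$.

Let $w''$ take $X_i$ from $w$ and $Y_i$ from $w'$, and let it agree with both elsewhere. It is a record of level $n$ and colour $i$.

Consider any one of the $k$ grammars. If the chosen node contains $X_i$ and avoids $Y_i$, insert the subtree from $w$ into the tree of $w'$. If it contains $Y_i$ and avoids $X_i$, insert the subtree from $w'$ into the tree of $w$. In both cases we obtain a derivation tree of $w''$. Hence $w''\in A$. This holds for each of the at least $r-k$ indices $i\notin J$. ∎

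**Theorem 7.3.** *For every $r\ge1$, the largest degree of a context-free relation with at most $r$ proper rows is $\lceil r/2\rceil$. It is attained by the relation $R_r$ over a binary alphabet, for which $R_r^\#$ is a finite union of deterministic linear languages.*

*Proof.* By Proposition 5.3 and Section 6, it remains to show that $S_r$ has degree at least $r/2$. Suppose that
$$S_r=\bigcup_{j=1}^{m}A_j\times B_j,$$
where each factor is an intersection of $k$ context-free languages and $2k<r$. The mirror images $A_j^R$ are such intersections too. Choose an even $n$ so large that Lemma 7.2, with $\eta=1/m$, applies at levels $n$ and $n+1$ to every $A_j^R$ and every $B_j$.

The members of $P_n$ and $P_{n+1}$ have colour $0$, so $P_n^R\times P_{n+1}\subseteq S_r$. Some product $A_j\times B_j$ contains at least a fraction $1/m$ of these pairs. Then
$$|A_j^R\cap P_n|\ge|P_n|/m,\qquad|B_j\cap P_{n+1}|\ge|P_{n+1}|/m.$$
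By Lemma 7.2, the left records in $A_j$ miss at most $k$ nonzero colours, and so do the right records in $B_j$. Since $2k<r$, some nonzero colour occurs on both sides. Thus $A_j\times B_j\not\subseteq S_r$, which is a contradiction. ∎

In particular, a context-free relation with at most two proper rows is always a finite union of products of context-free languages. With three proper rows, this can fail.

**Corollary 7.4.** *There is a language of Dyck strings of depth at most two, over four labels, that is a finite union of deterministic linear languages, has prime index at most eleven, and is defined by no DS-REFS.*

*Proof.* Take $L_{R_3}$. The relation $R_3$ has at most four rows and four columns, and its degree is two. Apply Lemmas 5.2 and 3.2. ∎

If documents must have a single root, enclose each string of $L_{R_3}$ in brackets with a new label. This adds one class of primes. The resulting language is still not definable, because the content models of its root in a schema of degree one would give a root model for $L_{R_3}$.

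**Corollary 7.5.** *For $n\ge7$, the largest degree of a context-free set of nonempty Dyck strings with prime index at most $n$ lies between $\lfloor(n-3)/4\rfloor$ and $n-1$. The lower bound holds with four labels.*

*Proof.* The upper bound is Proposition 3.4. For the lower bound, put $k=\lfloor(n-3)/4\rfloor$ and $r=2k-1$. By Lemma 5.2 and Theorem 7.3, the language $L_{R_r}$ has degree $k$ and prime index at most $2r+5=4k+3\le n$. ∎

**Corollary 7.6.** *It is undecidable whether the union of the languages of finitely many given one-turn DPDAs is defined by a DS-REFS. This holds even under the promise that the union consists of nonempty Dyck strings of depth at most two over four labels and has prime index at most eleven.*

*Proof.* Let $\mathcal N$ be a Turing machine, and take $r=3$. Modify $\mathcal M$ so that, on input $1^n$, it first simulates $n$ steps of $\mathcal N$ on the empty input. If $\mathcal N$ halts within these steps, then $\mathcal M$ runs forever, and there are no records of level $n$. Otherwise $\mathcal M$ computes $z_n$ as before.

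The proof of Lemma 6.3 remains valid, and it constructs the automata effectively from $\mathcal N$. By Lemma 5.2, the resulting language satisfies the promise.

If $\mathcal N$ never halts, then all levels exist and the time bound $O(\ell_n^2)$ still holds. The degree is then two. If $\mathcal N$ halts, there are only finitely many records, so the relation has a finite complement. It is then a finite union of products of regular languages, and the degree is one. By Lemmas 5.2 and 3.2, the language is defined by a DS-REFS exactly when $\mathcal N$ halts. ∎

## 8. Conclusion

Among the deterministic context-free sets of nonempty Dyck strings, DS-REFSs define exactly those of finite prime index. This characterization already fails for finite unions of deterministic linear languages. A context-free relation with $r$ proper rows may force intersections of $\lceil r/2\rceil$ context-free languages in its decompositions, and it never forces more. In the worst case, the degree of a context-free set of documents grows linearly with its prime index.

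Two questions remain open. Our examples have bounded ambiguity, but we do not know whether Theorem 4.3 extends to unambiguous languages. We also do not know the exact constant in Corollary 7.5.
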